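# Revenue Collapse and Robust Rebates in Dynamic Mechanism Design with Patient Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who knows the distribution $F$ of a buyer's bounded i.i.d. values can extract almost the whole surplus $W$ per item over a long horizon, using a dynamically incentive-compatible and ex-post individually rational mechanism. We show that, for a buyer who does not discount, this guarantee is discontinuous in the prior. Suppose that with any positive probability the buyer privately holds a particular more optimistic forecast. Then the revenue per item from a buyer with forecast $F$ is at most $2D(F)$, where $D(F)=O(M(1+\log(W/M)))$ is explicit and $M$ is the static monopoly revenue. Conversely, a first-price auction with a final rebate earns $D(F)-o(1)$ per item and protects the buyer from losses whatever she believes. For any finite set of i.i.d. forecasts, we also determine the optimal $T$-stage revenue up to $O(\sqrt{T\log T})$ by a convex program that does not depend on $T$. The logarithmic upper bound extends to any number of independent buyers, and so does the characterization when reports are public.

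## 1. Introduction

Dynamic mechanisms raise revenue by linking the sales of different items. They can do so while guaranteeing that a truthful buyer never loses money, a requirement known as ex-post individual rationality (Papadimitriou et al., 2016; Ashlagi et al., 2016; Mirrokni et al., 2016). When values are bounded and i.i.d. from a known distribution, this requirement costs a vanishing fraction of the surplus (Balseiro et al., 2018; Deng et al., 2020).

Deng et al. (2020) ask whether these gains survive imperfect distributional information. Their answer is positive when every distribution is accurate up to a shift of size $\Delta$ and the buyer discounts the future: an approximately truthful mechanism then loses $O(\Delta^{1/3}T)$ over $T$ stages. This leaves open the case of a patient buyer, and the case of errors that are *unlikely* rather than *small*. In static pricing with bounded values, an error of probability $\varepsilon$ costs $O(\varepsilon)$ per item, because an unexpected buyer can be left to best-respond.

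We show that dynamic mechanisms behave differently. An optimistic buyer who is left to best-respond will accept losses today to keep access to future items, which violates ex-post individual rationality. She must therefore be offered a contract that is both attractive and safe, and every other buyer can exploit that contract. *The resulting loss does not shrink with the probability of the optimistic buyer.*

Throughout, buyers do not discount and values lie in $[0,1]$. Let $W$ and $M$ be the mean and the monopoly revenue of $F$. Our results are as follows.

- **Collapse (Section 3).** One additional i.i.d. type caps the revenue per item from type $F$ at $2D(F)\le 2M(2+\ln(W/M))$, at every horizon. It follows that optimal dynamic revenue is discontinuous in total variation, even when the seller knows the joint distribution exactly.
- **A matching mechanism (Section 4).** A first-price auction with a rebate earns $D(F)-o(1)$ per item from type $F$, whatever other types exist. It is within a factor of 2 of the best such guarantee, and within $1+o(1)$ as $D(F)/M\to\infty$.
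- **The exact long-run optimum (Section 5).** For every finite family of i.i.d. types, we characterize the revenue vectors of exactly truthful, ex-post individually rational mechanisms up to $O(\sqrt{T\log T})$.
- **Competition (Section 6).** The logarithmic cap holds for any number of independent buyers. The characterization also extends when reports are public.

The table gives long-run revenue per item in two examples. The second is stated before rescaling to $[0,1]$.

| $F$ | Static | Dynamic, robust to other types | Dynamic, known prior |
|---|---|---|---|
| Uniform on $[0,1]$ | $1/4$ | between $11/36$ and $3/8$ | $1/2$ |
| Equal-revenue on $[1,H]$ | $1$ | $(1+o(1))\ln\ln H$ | $1+\ln H$ |

### Related Work

The closest work is Deng et al. (2020), whose participation constraint we adopt. Their guarantee is compatible with our bounds, since it concerns small errors and an impatient buyer.

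**Sequential Screening.** A buyer who privately knows her distribution appears in Courty & Li (2000). For a single sale with ex-post participation, Krähmer & Strausz (2015) give conditions under which a static contract is optimal, and Bergemann et al. (2020) characterize when screening helps. In a single sale, utility from one item cannot secure payments for another. We study the long-horizon problem, where that possibility drives the revenue.

**Robust Mechanism Design.** Static optimal revenue is continuous for bounded values (Hart & Nisan, 2025). Amin et al. (2013) rule out no-regret learning against a patient buyer, and Balseiro et al. (2021) give conditions under which static mechanisms minimize worst-case regret. Our upper bound concerns the revenue from the one distribution that the seller considers almost certain. Sanguanmoo (2027) studies robustness to the buyer's learning process in a single sale with ex-ante participation.

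Braverman et al. (2021) extract a $1/e$ fraction of the buyer's total value under limited liability. They assume that this total, or a lower bound on it, is known. In our model the total may turn out to be low, and the mechanism must make overpaying unattractive.

**Techniques.** We use the promised-utility representation of Ashlagi et al. (2016) and Mirrokni et al. (2016). Tracking the utilities of deviating types is the threat-keeping idea of Fernandes & Phelan (2000). We control these utilities by approachability (Blackwell, 1956), implemented with exponential weights (see Abernethy et al., 2011). Testing the distribution of reports goes back to Jackson & Sonnenschein (2007), and Ball & Kattwinkel (2023) analyze such tests by optimal transport. Our rebate has the shape of a debt contract (Innes, 1990).

## 2. Preliminaries

A seller (he) sells $T\ge2$ items to a buyer (she), one per stage, and must allocate each item when it arrives. The buyer privately knows her *type* $i\in\{1,\dots,K\}$. Her values are i.i.d. from a distribution $F_i$ on $[0,1]$, and she learns $v_t$ at stage $t$. We write $\mathbb E_i$ for expectation under $F_i$, and $b_{(1,t)}$ for $(b_1,\dots,b_t)$.

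The buyer first reports a type and then bids at each stage. Reporting $i$ selects *branch* $i$, which consists of bounded measurable rules $x^i_t(b_{(1,t)})\in[0,1]$ and $p^i_t(b_{(1,t)})\in\mathbb R$ for allocation and payment. When the branch and the history are clear, we write $x_t(b_t)$ and call $x_t(\cdot)$ the *stage rule*.

**Patient Buyer.** The buyer maximizes her expected undiscounted utility. Define her *reported utility* by $u^i(b)=\sum_t(b_tx^i_t-p^i_t)$. Her true utility is then

$$u^i(b)+\sum_t x_t(b_t)(v_t-b_t).\tag{1}$$

**Incentive Constraints.** Dynamic incentive compatibility has two parts.

- *Branch-IC:* in branch $i$, after every history and for every current value, truthful bidding is optimal for type $i$, given that she bids truthfully later.
- *Type-IC:* no type gains by selecting another branch and following any bidding strategy there.

**Participation Constraints.** As in Deng et al. (2020), *ex-post IR* requires $u^i(b)\ge0$ for all $i$ and all $b\in[0,1]^T$.

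A mechanism is *valid* if it has these three properties. We write $\mathrm{Rev}_i$ for its expected revenue from a truthful type $i$. Further randomization does not help the seller, because averaging over his coins preserves validity and revenue.

### 2.1. Promised Utility

Let $\mathcal X$ be the set of nondecreasing functions $x:[0,1]\to[0,1]$, and let $G_x(v)=\int_0^vx(s)\,ds$. This is the buyer's utility in the truthful static auction with rule $x$ (Myerson, 1981). We write $G_t$ for $G_{x_t}$. The following representation is standard.

**Lemma 2.1.** *Branch $i$ satisfies branch-IC if and only if all its stage rules lie in $\mathcal X$ and, for some constant $g_0$,*

$$u^i(b)=g_0+\sum_t\big(G_t(b_t)-\mathbb E_i[G_t]\big).\tag{2}$$

*In that case $g_0$ is the expected utility of type $i$.*

### 2.2. Revenue Benchmarks

Let $W=\mathbb E_F[v]$ and $M=\sup_r r\Pr_F[v\ge r]$. When discussing a fixed $F$, we assume $W>0$. Let $\mathrm{fp}_x(v)=\sup_{b\in[0,1]}x(b)(v-b)$ be the buyer's best utility when the rule is $x$ and she pays her bid.

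**Definition 2.2** (Debt Revenue). $\ D(F)=\sup_{x\in\mathcal X}\ \mathbb E_F\big[v\,x(v)-\mathrm{fp}_x(v)\big].$

This is the welfare of a truthful auction minus the buyer's utility in its first-price version.

**Lemma 2.3.** *For every $\alpha\in(0,1]$, we have $M\le D(F)\le\alpha W+M(1+\ln(1/\alpha))$. In particular, $D(F)\le M(2+\ln(W/M))$.*

All omitted proofs appear in the appendix.

## 3. Revenue Collapse

### 3.1. A Two-Type Inequality

Let type 1 have distribution $F$, and let type 2 have higher values. Type 2 can imitate type 1, so branch 2 must promise a large utility. Now let type 1 enter branch 2 and shade her bids.

If the stage rules allocate generously, she collects the second term of (1), and ex-post IR prevents the seller from taking it back through the first term. If the stage rules allocate little, then (2) shows that most of the promised utility is paid out whatever she bids. The next lemma combines these two cases.

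**Lemma 3.1.** *Let $h:[0,1]\to[0,1]$ be measurable and let $\theta\in(0,1)$. Suppose that $F_1=F$ and that $F_2$ is the law of $h(v)$ for $v\sim F$. Every valid mechanism satisfies*

$$(1-\theta)\,\mathrm{Rev}_1\le\mathbb E_1\sum_t\big(v_t-\theta h(v_t)\big)x^1_t+T\sup_{x\in\mathcal X}\mathbb E_F[\psi_x(v)],$$

*where* $\psi_x(v)=\inf_{z\in[0,1]}\{\theta G_x(h(v))-\theta G_x(z)-x(z)(v-z)\}$.

### 3.2. An Optimistic Type

Let $F^\theta$ be the law of $\min(v/\theta,1)$ for $v\sim F$.

**Theorem 3.2.** *Suppose that the types include $F_1=F$ and $F_2=F^\theta$. For every $T$ and every valid mechanism:*

1. *If $\theta\in[1/2,1)$, then $\mathrm{Rev}_1\le T\,D(F)/(1-\theta)$.*
2. *For all $\theta\in(0,1)$, $\ \mathrm{Rev}_1\le T\,\big(D(F)+M\ln(1/\theta)\big)/(1-\theta)$.*
3. *If $M<W$ and $\theta<1$ is sufficiently close to 1, then $\mathrm{Rev}_1\le T(W-c)$, where $c>0$ depends only on $F$ and $\theta$.*

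The probability of type 2 does not appear in these bounds. If the prior puts mass $1-\varepsilon$ on $F$ and mass $\varepsilon$ on $F^{1/2}$, then the optimal revenue is at most $T(2D(F)+\varepsilon)$. If type 2 is absent, it is $TW-O(\sqrt{T\log T})$. Part 3 shows that a jump occurs whenever static pricing leaves any surplus to the buyer.

The collapse does not require private information before the first stage, because the first value can reveal the type.

**Corollary 3.3.** *For every $\varepsilon\in(0,1)$ there is a joint law of $T+1$ values, within total variation distance $\varepsilon$ of i.i.d. draws from $F$, for which every dynamically incentive-compatible, ex-post IR mechanism earns at most $2TD(F)+4+\varepsilon(T+1)$.*

Thus the continuity result of Deng et al. (2020, Lemma 3.7) has no counterpart for correlated perturbations with a patient buyer.

## 4. Robust Rebate Mechanism

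We now show that $D(F)$ can be earned without knowing which other types are present.

**Definition 4.1** (Rebate Auction). Bids lie on a grid $\eta\mathbb Z\cap[0,1]$, and $\lfloor v\rfloor$ denotes rounding down to this grid. Fix a threshold $\tau$ and a rule $y\in\mathcal X$ with $y(v)=y(\lfloor v\rfloor)$. At stage $t$, the buyer receives $y(b_t)$ and pays $b_t\,y(b_t)$. After the last stage, she receives the rebate $\big(\sum_tG_y(b_t)-\tau\big)^+$.

In effect, she pays the smaller of two bills. One consists of her first-price payments. The other consists of the truthful-auction payments plus a fee $\tau$. The fee is a debt that is forgiven to the extent that her bids show she cannot afford it. We set $\tau$ just low enough that a buyer with distribution $F$ does not want to default.

### 4.1. Safety for Arbitrary Beliefs

In this section, the buyer may have any joint distribution over values and any exogenous information, including advance knowledge of future values. We assume only that she knows $v_t$ at stage $t$. Optimal strategies exist by backward induction, since the bid set is finite.

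**Lemma 4.2.** *In a rebate auction, the lowest optimal bid never exceeds the current value. A buyer who uses these bids has nonnegative utility at every stage, even if her beliefs are wrong. Every optimal strategy has nonnegative total utility almost surely under her beliefs.*

### 4.2. Revenue Guarantee

**Theorem 4.3.** *For every $F$, $T$ and $\Delta,\varepsilon\in[0,1]$, there is a rebate auction with the following property. Suppose that the values can be coupled with i.i.d. draws $\hat v_t\sim F$ so that $\max_t|v_t-\hat v_t|\le\Delta$ with probability at least $1-\varepsilon$. Then every strategy that is optimal under the true law of the buyer's values and information yields revenue at least*

$$T\,D(F)-O\big((\Delta+\sqrt\varepsilon)\,T+\sqrt{T\log T}\big).$$

Define the *robust revenue* of $F$ by

$$\mathrm{Rob}(F)=\inf_{\text{finite families with }F_1=F}\ \ \sup_{T,\ \text{valid mechanisms}}\ \frac{\mathrm{Rev}_1}{T}.$$

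**Theorem 4.4.** *Write $D=D(F)$. Then*

$$D\le\mathrm{Rob}(F)\le\min\Big\{2D,\ \big(1+\tfrac MD\big)\big(D+M\ln(1+\tfrac DM)\big)\Big\}.$$

*In particular, $\mathrm{Rob}(F)=(1+o(1))D$ as $D/M\to\infty$.*

## 5. Optimal Mechanism for Finitely Many Types

We next solve the long-run problem for arbitrary distinct distributions $F_1,\dots,F_K$. In this section and the next, constants in $O(\cdot)$ may depend on the families of types.

### 5.1. Sustainable Plans

Let $Q_\mu$ be the quantile function of a distribution $\mu$ on $[0,1]$. Suppose that branch $i$ promises utility $U$ per stage, uses the rule $x$, and receives bids distributed as $\mu$. Define

$$A(x,\mu)=U+\mathbb E_\mu[G_x]-\mathbb E_i[G_x],\qquad\Gamma_j(x,\mu)=\int_0^1x(Q_\mu(q))\big(Q_{F_j}(q)-Q_\mu(q)\big)\,dq.$$

These are the two terms of (1), per stage, for a type $j$ who produces the bids by matching quantiles.

**Definition 5.1** (Sustainable Plan). A plan $(U,(V_j)_{j\ne i},x^0)$ is *sustainable for $i$* if, for every distribution $\mu$, some $x\in\mathcal X$ satisfies

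$$A(x,\mu)\ge0\qquad\text{and}\qquad A(x,\mu)+\Gamma_j(x,\mu)\le V_j\quad\text{for all }j\ne i,\tag{3}$$

and $x=x^0\in\mathcal X$ satisfies (3) when $\mu=F_i$.

**Lemma 5.2.** *Consider a branch $i$ that satisfies branch-IC and ex-post IR. Let $TU$ be the utility of type $i$, let $TV_j$ be the supremum of the utilities that type $j$ can obtain in it, and let $x^0$ be its average stage rule under truthful play. Then this plan is sustainable for $i$.*

### 5.2. One Bank Account per Type

For the converse, the seller must respond to $\mu$ without knowing it, and the bids need not be i.i.d. Nor can he observe the utility of a deviating type.

We use transport duality to bound that utility by a function of the bids alone. The branch then keeps $K$ accounts: one for the promise to type $i$, and one for each other type. It uses $x^0$ until some account grows too large, an event that we call the *alarm*. After the alarm, an approachability strategy controls all the accounts at once. Let

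$$B=\sqrt{18T\ln(KT^2)},\qquad B'=B+3+3\sqrt T\,(2+\ln K).$$

**Lemma 5.3.** *For every plan sustainable for $i$, there is a branch of the form (2), with stage rules in $\mathcal X$ and $g_0=TU+B'$, such that:*

1. *$g_0+\sum_{s\le t}(G_s(b_s)-\mathbb E_i[G_s])\ge0$ for all $t$ and all bids.*
2. *Each type $j\neq i$ obtains expected utility at most $TV_j+2B'$.*
3. *The stage rule is $x^0$ until the alarm, which has probability at most $1/T$ for a truthful type $i$.*

### 5.3. Final Mechanism

Consider all choices of $(U_i,x_i)_{i\le K}$ such that $(U_i,(U_j)_{j\ne i},x_i)$ is sustainable for every $i$. Let $\mathcal R$ be the set of resulting vectors $\rho$, where

$$\rho_i=\mathbb E_i[v\,x_i(v)]-U_i.$$

The set $\mathcal R$ does not depend on $T$. It is convex, because (3) is linear in the utilities and the rule.

**Theorem 5.4.** *For every $T$, every valid mechanism has $(\mathrm{Rev}_i/T)_i\in\mathcal R$. Conversely, for every $\rho\in\mathcal R$ and every $T$, some valid mechanism has $\mathrm{Rev}_i\ge T\rho_i-O(\sqrt{T\log T})$ for all $i$.*

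When $K=1$, the plan $U=0$, $x^0\equiv1$ is sustainable, since $x\equiv0$ satisfies (3) for every $\mu$. This recovers the known-prior revenue $TW-O(\sqrt{T\log T})$. The next corollary follows immediately.

**Corollary 5.5.** *Under a prior $\pi$ on the types, the optimal revenue is $T\sup_{\rho\in\mathcal R}\sum_i\pi_i\rho_i-O(\sqrt{T\log T})$. The minimax regret of valid mechanisms, against the optimal dynamic mechanism that knows the type, is*

$$T\inf_{\rho\in\mathcal R}\max_i\big(\mathbb E_i[v]-\rho_i\big)\pm O(\sqrt{T\log T}).$$

**Remark 5.6.** The proof of Lemma 5.2 needs only that $u^i$ has nonnegative *expectation* under every i.i.d. bid distribution. By the converse part of Theorem 5.4, the bounds of Theorem 3.2 hold throughout $\mathcal R$. The collapse therefore persists if the seller promises only that a buyer with a mistaken forecast breaks even on average.

Some such protection is essential to the result. If losses only need to be unlikely under the buyer's own forecast, the seller can sell all the items in advance, to both $F$ and $F^\theta$, for $TW-O(\sqrt{T\log T})$.

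## 6. Multiple Buyers

Now $n$ buyers compete for each item, and their types and values are independent across buyers. A mechanism is valid if both incentive constraints hold for each buyer when the others are truthful, and ex-post IR holds for all reports.

### 6.1. Collapse under Competition

**Theorem 6.1.** *Fix a distribution for each buyer. Let $W=\mathbb E[\max_kv_k]>0$, and let $M$ be the optimal revenue from one item. There is one alternative distribution per buyer with the following property. If each buyer independently has her alternative type with probability $\varepsilon>0$, then every valid mechanism, under any disclosure policy, earns at most*

$$TM\big(10+4\ln(W/M)\big)+\varepsilon nT.$$

### 6.2. Optimal Revenue with Public Reports

Suppose that each buyer has finitely many distinct types. Suppose also that all reports, including type reports, become public after each round. For each type profile $s$, choose a feasible one-item allocation rule $X(s,\cdot)$, and let $x_k^s$ be its interim rule for buyer $k$. Choose numbers $U_k(s)$ and $V_{kj}(s)$ subject to two constraints:

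- The plan $(U_k(s),(V_{kj}(s))_{j\ne s_k},x^s_k)$ is sustainable for $s_k$, for all $k$ and $s$.
- $\mathbb E_{s_{-k}}[V_{kj}(i,s_{-k})]\le\mathbb E_{s_{-k}}[U_k(j,s_{-k})]$ for all $k$ and all $i\ne j$.

Let $\mathrm{OPT}$ be the supremum of $\mathbb E_s\sum_k\big(\mathbb E_{s_k}[v\,x_k^s(v)]-U_k(s)\big)$ over these choices.

**Theorem 6.2.** *With public reports, the optimal revenue lies between $T\cdot\mathrm{OPT}-O(\sqrt{T\log T})$ and $T\cdot\mathrm{OPT}$. The constant depends on $n$ and on the families of types.*

## 7. Conclusion

With patient buyers, the cost of ex-post participation depends on which forecasts are possible, even when they are arbitrarily unlikely. We determined this cost for every finite family of i.i.d. forecasts. For one buyer, we showed that a first-price auction with a rebate obtains at least half of the long-run revenue that survives all such families.

Three questions remain open. We do not have a closed form for $\mathrm{Rob}(F)$, even for uniform values. Our programs are infinite-dimensional, and we have not studied their computational complexity. Finally, we do not know a counterpart of the rebate auction for competing buyers.

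# Appendix

## A. Omitted Proofs of Section 2

### A.1. Proof of Lemma 2.1

Let $g_t(b_{(1,t)})=\mathbb E_i[u^i(b_{(1,t)},v_{(t+1,T)})]$, and fix a history. By (1), branch-IC at stage $t$ says that

$$g_t(v)\ge g_t(b)+x_t(b)(v-b)\quad\text{for all }v,b.$$

By Myerson's characterization, this holds exactly when $x_t$ is nondecreasing and $g_t(b)=g_t(0)+G_t(b)$. Since $g_{t-1}=\mathbb E_i[g_t]$, the latter condition is equivalent to $g_t-g_{t-1}=G_t(b_t)-\mathbb E_i[G_t]$. Summing over $t$ gives (2). Conversely, taking expectations of (2) over future values recovers these increments. ∎

### A.2. Proof of Lemma 2.3

The rule $x=\mathbf 1\{v\ge r\}$ has $vx(v)-\mathrm{fp}_x(v)=r\,\mathbf 1\{v\ge r\}$, so $D(F)\ge M$.

For any $x$, the bid $\alpha v$ shows that $vx(v)-\mathrm{fp}_x(v)\le\alpha v+v(x(v)-x(\alpha v))$. Write $x=\int_0^1\mathbf 1\{x>a\}\,da$ as a mixture of threshold rules. For a threshold at $r$, the expectation of the last term is at most

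$$\mathbb E[v\,\mathbf 1\{r\le v\le r/\alpha\}]\le r\Pr[v\ge r]+\int_r^{r/\alpha}\Pr[v>s]\,ds\le M\big(1+\ln(1/\alpha)\big).$$

Taking $\alpha=M/W$ gives the final claim. ∎

## B. Omitted Proofs of Section 3

### B.1. Proof of Lemma 3.1

Let $\bar U_1$ and $\bar U_2$ be the total truthful utilities of the two types. Type 2 can enter branch 1 and bid a draw of $v_t$ conditioned on $h(v_t)$ being her value. Her bids are then i.i.d. from $F$, so

$$\bar U_2\ge\mathbb E_1\sum_th(v_t)x^1_t-\mathrm{Rev}_1.\tag{4}$$

Now let type 1 enter branch 2 and bid $z_t$. Ex-post IR gives $u^2(z)\ge\theta u^2(z)$. The stage rule $x_t$ is fixed before $v_t$ is drawn, so $\mathbb E_2[G_t]$ is the conditional mean of $G_t(h(v_t))$. By (1), (2) and type-IC,

$$\bar U_1\ge\theta\bar U_2-\mathbb E\sum_t\big[\theta G_t(h(v_t))-\theta G_t(z_t)-x_t(z_t)(v_t-z_t)\big].\tag{5}$$

The infimum defining $\psi_x(v)$ is unchanged if $z$ is restricted to rationals. Indeed, one can approach $z<v$ from above and $z>v$ from below, and use the monotonicity of $x$. At $z=v$ the expression is continuous. Hence a measurable choice of $z_t$ brings each bracket within any desired accuracy of $\psi_{x_t}(v_t)$.

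Substituting (4) and $\bar U_1=\mathbb E_1\sum_tv_tx_t^1-\mathrm{Rev}_1$ into (5) gives the claim. ∎

### B.2. Proof of Theorem 3.2

Take $h(v)=\min(v/\theta,1)$, and let $c_x(v)=(v-\theta)^++\psi_x(v)$. Since $v-\theta h(v)=(v-\theta)^+$, Lemma 3.1 gives

$$(1-\theta)\mathrm{Rev}_1\le T\sup_x\mathbb E_F[c_x(v)].\tag{6}$$

Fix $x$. Define $\tilde x(s)=x(s/\theta)$ for $s\le\theta$, and $\tilde x(s)=1$ for $s>\theta$. Its integral is $\tilde G(v)=\theta G_x(h(v))+(v-\theta)^+$. We claim that

$$c_x(v)\le\tilde G(v)-\tilde G(w)-\tilde x(w)(v-w/\theta)\qquad\text{for all }w\in[0,v].\tag{7}$$

For $w\le\theta$, take $z=w/\theta$. For $\theta<w\le v$, the right side equals $w(1/\theta-1)>1-\theta$. In that case $z=1$ gives $c_x(v)\le v-\theta+x(1)(1-v)\le1-\theta$.

*Part 1.* Monotonicity gives $\tilde G(v)-\tilde G(w)\le v\tilde x(v)-w\tilde x(w)$. When $\theta\ge1/2$, (7) therefore yields $c_x(v)\le v\tilde x(v)-\tilde x(w)(v-w)$. Optimizing over $w$, we obtain

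$$c_x(v)\le v\tilde x(v)-\mathrm{fp}_{\tilde x}(v).\tag{8}$$

The expectation of the right side is at most $D(F)$.

*Part 2.* Dropping the term $-\theta G_x(z)$ gives $c_x\le\tilde G-\mathrm{fp}_x$. Since $G_x(v)\le vx(v)$, we have $\mathbb E[c_x]\le D(F)+\mathbb E[\tilde G-G_x]$. As $\tilde x\ge x$,

$$\mathbb E[\tilde G-G_x]=\int_0^1\Pr[v>s]\,(\tilde x(s)-x(s))\,ds\le M\int_0^1\frac{\tilde x(s)-x(s)}{s}\,ds.$$

For $0<\delta<\theta$, the last integral restricted to $[\delta,1]$ equals $\ln(1/\theta)-\int_\delta^{\delta/\theta}x(s)\,ds/s$. Letting $\delta\to0$ bounds the integral by $\ln(1/\theta)$.

*Part 3.* Since $M<W$, the support of $F$ has two positive points. Choose $0<a<b$ such that both $(0,a]$ and $[b,1]$ have positive probability. Take any $\theta\in(a/b,1)$, and put $d=1-\tilde x(a)$.

With $w=\theta v$, (7) gives $c_x(v)\le(1-\theta)v\tilde x(v)$ for all $v$. With $w=a$, it gives $c_x(v)\le(1-\theta)a/\theta+d$ for $v\ge b$. Therefore

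$$W-\frac{\mathbb E[c_x]}{1-\theta}\ge\max\Big\{d\,\mathbb E[v\mathbf 1\{v\le a\}],\ \Pr[v\ge b]\Big(b-\frac a\theta-\frac d{1-\theta}\Big)\Big\}.$$

The right side is continuous and positive for $d\in[0,1]$, so it has a positive minimum. ∎

### B.3. Proof of Corollary 3.3

Choose $v^*$ with $F(\{v^*\})=0$. With probability $\varepsilon$, let the first value be $v^*$ and the other $T$ values be i.i.d. from $F^{1/2}$. Otherwise, let all values be i.i.d. from $F$.

Fix a first value $v_0\ne v^*$. Treat the continuations after the bids $v_0$ and $v^*$ as branches 1 and 2, including the first payment in each. Lower the payment in branch 2 by 1.

The first item is worth between 0 and 1 to the buyer. Hence branch 2 is ex-post IR, type 2 does not prefer branch 1, and type 1 gains at most 2 from branch 2. Branch 2 also satisfies branch-IC. The proof of Lemma 3.1 uses nothing else, so (6) holds with 2 added to its right side.

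By (8), the revenue given $v_0$ is at most $2TD(F)+4$. By ex-post IR, the revenue given $v^*$ is at most $T+1$. ∎

## C. Omitted Proofs of Section 4

Write $G=G_y$, and define

$$\beta_t=G(v_t)-G(b_t)-y(b_t)(v_t-b_t)=\int_{b_t}^{v_t}\big(y(s)-y(b_t)\big)\,ds\ge0.$$

Note that $\beta_t=0$ when $b_t=\lfloor v_t\rfloor$. The buyer's total utility in the rebate auction is

$$\max\Big\{\sum_ty(b_t)(v_t-b_t),\ \ \sum_t\big(G(v_t)-\beta_t\big)-\tau\Big\}.\tag{9}$$

### C.1. Proof of Lemma 4.2

Replace a bid $b_t>v_t$ by $\lfloor v_t\rfloor$, and leave all other bids as they would have been. Both expressions in (9) weakly increase on every path. Hence, after any history, the lowest optimal bid is at most $v_t$. Such bids give nonnegative stage utility, and the rebate is nonnegative.

Now take any optimal strategy and make this replacement at every stage. The new utility is nonnegative and at least the old utility on every path. By optimality the two have the same expectation, so they agree almost surely. ∎

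### C.2. Proof of Theorem 4.3

*Construction.* Choose $x$ with $\mathbb E_F[vx(v)-\mathrm{fp}_x(v)]\ge D(F)-1/T$, and extend it by the constant $x(1)$ above 1. We apply the usual price discount to make incentives strict. Set $\eta=\sqrt\varepsilon+1/\sqrt T$ and $y(v)=x(\lfloor v\rfloor+2\eta+\Delta)$. Writing $f=\mathrm{fp}_y$, we have

$$x(v+\eta+\Delta)\le y(v)\le x(v+2\eta+\Delta),\qquad f\le\mathrm{fp}_x+2\eta+\Delta.$$

Both $G$ and $f$ are nondecreasing and 1-Lipschitz, and $0\le f\le G\le1$. Hence $G-f$ is 1-Lipschitz with values in $[0,1]$. Set

$$\tau=T\,\mathbb E_F[G-f]-(\Delta+\eta)T-\sqrt{T\ln T}.$$

*The good event.* Let $\mathcal E$ be the event that $\max_t|v_t-\hat v_t|\le\Delta$ and

$$\sum_t(G-f)(\hat v_t)\ge T\,\mathbb E_F[G-f]-\sqrt{T\ln T}.$$

By Hoeffding's inequality, $\mathcal E$ fails with probability at most $\varepsilon'=\varepsilon+T^{-2}$. Put $S=\sum_tG(v_t)$ and $\Lambda=S-\tau-\sum_tf(v_t)$. Then $\Lambda\ge\eta T$ on $\mathcal E$, and $\Lambda\ge-T$ always.

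*Utility.* Let $Z=\min(\Lambda,\sum_t\beta_t)$. By (9), the buyer's utility is at most $S-\tau-Z$. Bidding $\lfloor v_t\rfloor$ gives at least $S-\tau$, so an optimal strategy has $\mathbb E[Z]\le0$.

Since $Z\ge0$ on $\mathcal E$ and $Z\ge-T$ always, we obtain $\mathbb E[Z\mathbf 1_{\mathcal E}]\le\varepsilon'T$ and $\mathbb E[Z]\ge-\varepsilon'T$. Also $\mathbb E[S]\le T\,\mathbb E_F[G]+(\Delta+\varepsilon)T$. Her expected utility is therefore at most

$$T\,\mathbb E_F[\mathrm{fp}_x]+O\big((\Delta+\eta+\varepsilon')T\big)+\sqrt{T\ln T}.$$

*Welfare.* Let $N=\sum_t(x(\hat v_t)-y(b_t))^+\le T$. Suppose that $\mathcal E$ holds and $x(\hat v_t)>y(b_t)$. Then $b_t+\eta+\Delta<\hat v_t$, so $b_t<v_t-\eta$. Moreover, $y(s)\ge x(\hat v_t)$ for $s\in[v_t-\eta,v_t]$. Hence $\beta_t\ge\eta(x(\hat v_t)-y(b_t))$.

It follows that $\eta N\le Z$ on $\mathcal E$, and so $\mathbb E[N\mathbf 1_{\mathcal E}]\le\varepsilon'T/\eta$. On $\mathcal E$, the welfare is at least $\sum_t\hat v_tx(\hat v_t)-N-\Delta T$. The expected welfare is thus at least

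$$T\,\mathbb E_F[vx(v)]-(\Delta+\varepsilon'+\varepsilon'/\eta)T.$$

Revenue is welfare minus utility, and $\varepsilon'/\eta\le\sqrt\varepsilon+T^{-3/2}$. The theorem follows. ∎

### C.3. Proof of Theorem 4.4

For the upper bounds, use Theorem 3.2(1) with $\theta=1/2$, and Theorem 3.2(2) with $\theta=M/(M+D)$.

For the lower bound, take the auction of Theorem 4.3 with $\Delta=\varepsilon=0$. Given any finite family, let branch $i$ submit the lowest optimal bid of type $i$ for her reported value. Every deviation in this direct mechanism amounts to a strategy in the auction, so both incentive constraints hold. Lemma 4.2 gives ex-post IR. Now let $T\to\infty$. ∎

### C.4. The Two Examples

*Uniform values.* The rule $x(v)=\min(1,9v^2/4)$ has $\mathrm{fp}_x(v)=v^3/3$ and $\mathbb E[vx(v)]=7/18$. Hence $D\ge7/18-1/12=11/36$.

For the upper bound, use (7) with $\theta=2/3$ and $w=v/2$. Its right side is linear in $\tilde x$, so it suffices to consider a threshold at $r$. The expectation is then

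$$\mathbb E\big[(v-r)^+-(v/2-r)^+-(v/4)\mathbf 1\{v\ge2r\}\big].$$

This equals $1/8$ for $r\le1/2$, and $(1-r)^2/2\le1/8$ otherwise. By (6), $\mathrm{Rev}_1\le3T/8$.

*Equal-revenue values.* Let $\Pr[v\ge s]=1/s$ on $[1,H]$, and put $L=\ln H>1$. All the benchmarks scale linearly with the values, and here $M=1$ and $W=1+L$. Take $x(v)=(\ln v)^+/L$. For $v=e^a$ with $a\ge1$, and a bid $b=ve^{-s}$ with $0\le s\le a$,

$$vx(v)-x(b)(v-b)=\frac vL\big(s+ae^{-s}-se^{-s}\big)\ge\frac vL\ln a.$$

The inequality uses $s+ae^{-s}\ge1+\ln a$ and $se^{-s}\le1$. Other bids give no positive utility. Integrating against the density $v^{-2}$ gives $D\ge\frac1L\int_1^L\ln a\,da\ge\ln L-1$. Lemma 2.3 gives $D\le2+\ln(1+L)$, and Theorem 4.4 completes the calculation.

## D. Omitted Proofs of Section 5

### D.1. Proof of Lemma 5.2

Given $\mu$, let $z_t$ be i.i.d. from $\mu$, and define

$$x(z)=\frac1T\sum_t\mathbb E\big[x^i_t(z_{(1,t-1)},z)\big].$$

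Then $x\in\mathcal X$, and $x=x^0$ when $\mu=F_i$. By (2) and ex-post IR, $T\,A(x,\mu)=\mathbb E[u^i(z)]\ge0$.

Type $j$ can generate independent uniform variables $q_t$ with $Q_{F_j}(q_t)=v_t$, randomizing at atoms, and bid $Q_\mu(q_t)$. By (1), her expected utility is $T(A(x,\mu)+\Gamma_j(x,\mu))$. This is at most $TV_j$. ∎

### D.2. Proof of Lemma 5.3

Taking $\mu=F_i$ in (3) gives $U\ge0$ and $V_j\ge U-1$. The inequality $G_x(z)+x(z)(v-z)\le G_x(v)$ shows that $A+\Gamma_j\le U+1$ always. We may therefore replace $V_j$ by $\min(V_j,U+1)$ and assume $|U-V_j|\le1$.

*Step 1: The accounts.* For $y\in\mathcal X$, let $G_y^*(a)=\max_{v\in[0,1]}(av-G_y(v))$. An *action* is a tuple $\mathbf a=(x,(y_j)_{j\ne i})\in\mathcal X^K$. For a bid $z$, define

$$\ell_i(\mathbf a,z)=\mathbb E_i[G_x]-G_x(z)-\min(U,1),$$

$$\ell_j(\mathbf a,z)=U-V_j+G_x(z)-\mathbb E_i[G_x]-zx(z)+G^*_{y_j}(x(z))+\mathbb E_j[G_{y_j}]\qquad(j\ne i).$$

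Every coordinate lies in $[-3,3]$.

*Step 2: For each $\mu$, some action has $\mathbb E_\mu[\ell]\le0$ in every coordinate.* Take $x$ from (3). If $U\le1$, then $\mathbb E_\mu[\ell_i]=-A(x,\mu)\le0$. If $U>1$, then $\ell_i\le0$ pointwise.

Let $a(q)=x(Q_\mu(q))$, and let $y_j(v)=\sup\{a(q):Q_{F_j}(q)\le v\}$, where $\sup\emptyset=0$. Then $y_j\le a(q)$ below $Q_{F_j}(q)$, and $y_j\ge a(q)$ above it. Hence

$$G^*_{y_j}(a(q))+G_{y_j}(Q_{F_j}(q))=a(q)\,Q_{F_j}(q).$$

Integrating over $q$ gives $\mathbb E_\mu[\ell_j]=A+\Gamma_j-V_j\le0$. Let $\mathbf a^0$ be the action obtained in this way for $\mu=F_i$ and $x=x^0$.

*Step 3: For each probability vector $\omega$, some action has $\langle\omega,\ell(\mathbf a,z)\rangle\le0$ for all $z$.* We use the following form of the minimax theorem (Fan, 1953). Let $P$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\phi:P\times Y\to\mathbb R$ is continuous and convex in its first argument and affine in its second, then $\min_P\sup_Y\phi=\sup_Y\min_P\phi$.

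Take $P=\mathcal X^K$ with the topology of pointwise convergence, which is compact by Tychonoff's theorem. Take $Y$ to be the finitely supported distributions, and let $\phi=\mathbb E_\mu\langle\omega,\ell\rangle$.

For monotone $x$, Riemann sums on a grid of mesh $1/m$ approximate $G_x$ uniformly within $1/m$. Thus $x\mapsto G_x$ is continuous into the supremum norm, and $\phi$ is continuous in the action. It is also convex, since $G^*_{y_j}(x(z))$ is a maximum of functions linear in $(x,y_j)$ and the other terms are affine. Step 2 now gives the claim.

Fix such an action for each point of a finite $1/(3T)$-net of the simplex in the 1-norm. Using the nearest net point gives a measurable map $\mathbf a(\omega)$ with $\langle\omega,\ell(\mathbf a(\omega),z)\rangle\le1/T$ for all $\omega$ and $z$.

*Step 4: The branch.* Let $L_t=\sum_{s\le t}\ell(\mathbf a_s,b_s)$. Play $\mathbf a^0$ until some coordinate of $L_t$ exceeds $B$; this is the alarm. Afterwards play $\mathbf a_t=\mathbf a(\omega_t)$, where $\omega_{t,j}\propto\exp(\xi L_{t-1,j})$ and $\xi=1/(3\sqrt T)$. The stage rule is the first component of the action. Charge $b_tx_t(b_t)$ at each stage, and refund the right side of (2) at the end.

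Let $\Phi_t=\sum_j\exp(\xi L_{t,j})$. We have $e^r\le1+r+r^2$ for $|r|\le1$. After the alarm, therefore,

$$\Phi_t\le\Phi_{t-1}\big(1+\xi/T+9\xi^2\big)\le e^{2/T}\Phi_{t-1}.$$

At the alarm, every coordinate is at most $B+3$. Hence $\Phi_t\le Ke^{\xi(B+3)+2}$ at all times, and

$$L_{t,j}\le B'\quad\text{for all }t,j\text{ and all bids}.\tag{10}$$

*Step 5: The three properties.* The quantity in property 1 equals $TU+B'-L_{t,i}-t\min(U,1)$. It is nonnegative by (10).

For property 2, use $v_tx_t(b_t)\le G_{y_{j,t}}(v_t)+G^*_{y_{j,t}}(x_t(b_t))$. The rule $y_{j,t}$ is fixed before $v_t$ is drawn. By (1) and (2), the expected utility of type $j$ is at most $TV_j+B'+\mathbb E[L_{T,j}]\le TV_j+2B'$.

For property 3, the vectors $\ell(\mathbf a^0,v_t)$ are i.i.d. with nonpositive mean under $F_i$. By Hoeffding's inequality, a given coordinate of a given partial sum exceeds $B$ with probability at most $\exp(-B^2/(18T))=1/(KT^2)$. A union bound finishes the proof. ∎

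### D.3. Proof of Theorem 5.4

Apply Lemma 5.2 to each branch of a valid mechanism. Type-IC gives $V_j\le U_j$, and raising $V_j$ preserves sustainability. Since revenue is welfare minus utility, $(\mathrm{Rev}_i/T)_i\in\mathcal R$.

Conversely, given $\rho\in\mathcal R$, build each branch by Lemma 5.3. The branches satisfy branch-IC and ex-post IR. Type $i$ has utility $TU_i+B'$ and expected welfare at least $T\,\mathbb E_i[vx_i(v)]-1$. She gains at most $B'$ by selecting another branch. This finishes the proof when $K=1$.

For $K\ge2$, we remove that gain with a quadratic scoring rule (Brier, 1950). Let $S_i(r)=\mathbb E_i[(v-r)^+]$. These functions are distinct in $L^2[0,1]$, so

$$\sigma=\min_{i\ne j}\tfrac12\|S_i-S_j\|^2>0.$$

In the *scoring mechanism*, each stage of branch $i$ posts a price with density $S_i$ on $[0,1]$, and makes no offer with the remaining probability. It also pays the buyer $(1-\|S_i\|^2)/2$. This mechanism is truthful at each stage and ex-post IR, and its revenue per stage is at least $-1/2$. The utility per stage of type $j$ in branch $i$ is

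$$\langle S_i,S_j\rangle+\tfrac12(1-\|S_i\|^2)=\tfrac12(1+\|S_j\|^2)-\tfrac12\|S_i-S_j\|^2.$$

A false type report thus costs at least $\sigma T$ in total.

Take the convex combination of the two mechanisms, with weight $\kappa=\min(1,B'/(\sigma T))$ on the scoring mechanism. Since $\kappa\sigma T\ge(1-\kappa)B'$, the result is valid. Since $\rho_i\le1$, its revenue from type $i$ is at least $T\rho_i-B'-1-3B'/(2\sigma)$. ∎

## E. Omitted Proofs of Section 6

### E.1. Proof of Theorem 6.1

Let $\lambda=2M$. If $\lambda\ge1$, the bound follows from ex-post IR. Otherwise, define $h(v)=v$ for $v\le\lambda$ and $h(v)=\min(2v-\lambda,1)$ for $v>\lambda$. Let the alternative distribution of buyer $k$ be the law of $h(v_k)$.

Averaging over the other buyers' types and values gives a valid single-buyer mechanism for buyer $k$. Apply Lemma 3.1 to it with $\theta=1/2$, and put $v'=(v-\lambda)^+/(1-\lambda)$. We have

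$$v-h(v)/2\le\lambda/2+(1-\lambda)(v'-1/2)^+.$$

For $v\le\lambda$, the choice $z=v$ gives $\psi_x(v)\le0$. For $v>\lambda$, restrict $z$ to $\lambda+(1-\lambda)z'$ with $z'\in[0,1]$, and set $x'(z')=x(z)$. This gives

$$(1-\lambda)(v'-1/2)^++\psi_x(v)\le(1-\lambda)\,c_{x'}(v'),$$

where $c_{x'}$ is defined as in Appendix B.2.

Let $R_k$ and $q_k$ be the expected total payment and allocation of the original type of buyer $k$. By (8), and by Lemma 2.3 applied to the law of $v'$,

$$R_k\le\lambda q_k+2T\big(\alpha W_k+(1+\ln(1/\alpha))M_k\big),\tag{11}$$

where $W_k=\mathbb E[(v_k-\lambda)^+]$ and $M_k=\sup_{p\ge\lambda}p\Pr[v_k\ge p]$.

Posting the price $\lambda$ earns at most $M$, so $\Pr[\max_kv_k<\lambda]\ge1/2$. Under sequential prices that are all at least $\lambda$, each buyer is therefore reached with probability at least $1/2$. Hence $\sum_kM_k\le2M$. Considering the events that buyer $k$ alone has value at least $\lambda$ similarly gives $\sum_kW_k\le2W$.

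Take $\alpha=M/W$, multiply (11) by $1-\varepsilon$, and sum over $k$. Feasibility gives $(1-\varepsilon)\sum_kq_k\le T$, so the original types contribute at most $TM(10+4\ln(W/M))$. By ex-post IR, the alternative types contribute at most $\varepsilon nT$. ∎

### E.2. Proof of Theorem 6.2

*Upper bound.* Fix a valid mechanism, a profile $s$ and a buyer $k$. Averaging over the other buyers' truthful values gives a branch that satisfies branch-IC and ex-post IR. Lemma 5.2 gives a sustainable plan for this branch.

Let $X(s,v)$ be the allocation at the current bid profile $v$, averaged over stages and truthful histories. Its interim rules are the rules $x^0$ of these plans. A buyer sees $s_{-k}$ before she bids, so she can choose her bidding strategy separately for each $s_{-k}$. Type-IC therefore gives the second constraint of the program. The revenue equals $T$ times the objective.

*Lower bound.* Fix a feasible solution, and compute $B'$ with $K$ equal to the largest number of types of any buyer. After the report $s$, keep the accounts of Lemma 5.3 for every buyer. Allocate by $X(s,\cdot)$ until the first alarm. From then on, serve only the lowest-indexed buyer whose alarm sounded at that stage, using her branch, and give the others nothing.

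Charge each buyer her bid times her allocation. At the end, refund the right side of (2), computed from her interim stage rules with $g_0=TU_k(s)+B'$. Property 1 of Lemma 5.3 gives ex-post IR, including for buyers who are cut off.

When the others are truthful, stage $t$ contributes

$$G_t(b_t)-\mathbb E_{s_k}[G_t]+x_t(b_t)(v_t-b_t)$$

to the expected utility of buyer $k$. Bidding $v_t$ maximizes this term. For type $s_k$, the maximum has conditional mean zero after every history. Hence branch-IC holds.

Now suppose that buyer $k$ deviates. The others' values act as independent randomization in her strategy. Her interim rules agree with those of her single-buyer branch unless another buyer's alarm sounds, which has probability at most $n/T$. On that event, some of the terms above, each at least $-2$, are replaced by zero. By property 2 and the second constraint of the program, a false type report gains at most $B'+2n$.

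Finally, mix in the scoring mechanisms of Appendix D.3, giving each buyer a $1/n$ share of a total weight $\kappa=\min(1,n(B'+2n)/(\sigma T))$. Here $\sigma$ is the smallest scoring gap among buyers with at least two types; if there is no such buyer, no mixing is needed. This restores type-IC. The alarms, the initial promises and the mixing together cost $O(n+nB'+\kappa T)=O(\sqrt{T\log T})$. ∎
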